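\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Bin}{\mathcal{B}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\qbf}{\mathbf{q}}

\begin{document}

\title{\bf\LARGE A Short Proof of a Corrected Cao--Chen Rate Region\\
for Interference Channels with Conferencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the rate region of Cao and Chen for discrete memoryless
interference channels with conferencing transmitters. As printed,
their theorem is false: on a binary channel of sum capacity one, its
region contains the pair $(1,1)$. We replace its sixteen
simultaneous decoding bounds by those that its own codebook yields,
and prove the corrected theorem for all of the original
distributions. The printed bounds follow unchanged when the private
auxiliaries are independent of their cloud centers given the
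time-sharing variable. The proof rests on one calculation with
exponential random variables and one union bound, which serves all
four decoders. It needs no covering lemma, Markov lemma, random
partition, list decoding or Fourier--Motzkin elimination.
\end{abstract}

\noindent{\em Index terms} --- interference channels, conferencing,
dirty paper coding, backward decoding, Poisson functional
representation.

\section{Introduction}
The classical inner bounds for the interference channel (IC) split
each message into a common and a private part. The idea is due to
Carleial \cite{Carleial}. Han and Kobayashi (HK) combined it with
simultaneous decoding \cite{HK}, and Chong, Motani, Garg and El Gamal
shortened the description of the resulting region \cite{CMG}.

Transmitters that overhear each other can also act as relays. For
this IC with conferencing (ICC), Cao and Chen \cite{CC} combined the
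HK scheme with decode-and-forward relaying \cite{CEG} and
Gelfand--Pinsker binning \cite{GP}. Other regions were obtained by
Tuninetti \cite{Tun} and by Yang and Tuninetti \cite{YT}; see
\cite{WV} for a comparison. The argument in \cite{CC} has four
covering steps, two random partitions and a two-stage decoder with
lists, and it omits the analysis of simultaneous decoding. To complete
it, one must show that separately selected codewords are jointly
typical, and control the dependence between selected and unselected
codewords. The general coding theorem of Lee and Chung \cite{LC}
addresses such questions for arbitrary networks.

In this paper we give a direct and elementary proof. The statement
must be corrected first, because \emph{Theorem 1 of \cite{CC} is false
as printed} (Example 1). Its decoding bounds count the dependence of a
private codeword on its own cloud centers as information available to
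the receiver. We know of no earlier report of this error. Our
Theorem 1 removes it. The class of distributions, the rate variables
and the other eight inequalities are kept, and the cardinality bound on
the time-sharing variable drops from 33 to 25.

The tools have the following origins. Codewords are selected by the
Poisson functional representation of Li and El Gamal \cite{LEG}, which
Li and Anantharam \cite{LA} developed into a substitute for covering
and packing. The closest work in method is that of Liu and Li
\cite{LL}, who treat networks and nonunique decoding by successively
refining the decoder's distribution. We simply put a threshold on the
exponential variables, so that probabilities multiply across
codebooks. This gives bins of arbitrary sequences and rate conditions
in entropy form, as in \cite{YAG,MM}. Backward decoding is due to
Willems \cite{Wil} and was applied to this channel in \cite{Tun,YT}.
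Indexing the private codeword by the sender's other messages follows
\cite{CMG,YT}. No coding theorem or lemma from these papers is assumed
in the proof.

Section II fixes the model and recalls the printed region and the
sampling rule. Section III contains the corrected theorem and its
proof. Section IV gives the counterexample and a second example that
explains one feature of the code.

\section{Preliminaries and Existing Results}
\subsection{Definitions}
All alphabets are finite and logarithms are to base 2. An ICC is a
memoryless channel $p(y_1,y_2,\tilde y_1,\tilde y_2|x_1,x_2)$. The two
messages are independent and uniform. Each input of transmitter 1 is a
function of its message and the past of $\tilde Y_2$. Each input of
transmitter 2 is a function of its message and the past of
$\tilde Y_1$. Receiver $t$ estimates message $t$ from $Y_t$. A pair
$(R_1,R_2)$ is \emph{achievable} if it lies in the closure of the set
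of rate pairs attained with vanishing average error probability.

As in \cite{CC}, let $\mathcal P_1^*$ consist of the random tuples
$Z_1$ with a law of the form
\begin{equation}\label{eq:law}
\begin{split}
&p(q)p(u_2|q)p(w_2|q)p(s_2|q)p(v_2|u_2s_2q)\\
&\times p(n_1|s_2q)p(g_1|s_2q)p(h_1|s_2q)p(m_1|n_1h_1s_2q)\\
&\times p(x_1|m_1g_1s_2q)p(x_2|v_2w_2h_1q)\\
&\times p(y_1y_2\tilde y_1\tilde y_2|x_1x_2).
\end{split}
\end{equation}
From now on the eight auxiliaries are written $M,N,G,H$ (user 1) and
$V,U,W,S$ (user 2), and $\Ent$ denotes entropy. The \emph{parents}
$\pi(A)$ of an auxiliary $A$ are read from (\ref{eq:law}):
\begin{gather*}
\pi(M)=\{N,H,S\},\qquad \pi(V)=\{U,S\},\\
\pi(N)=\pi(G)=\pi(H)=\{S\},
\end{gather*}
and $U,W,S$ have none. A set of variables also stands for the tuple of
its members. For numbers $x_A$ we write $x(T)=\sum_{A\in T}x_A$.

Bold letters are sequences of length $n$, and $p$ extends to them as a
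product. Given $\qbf$, sequences for a set $F$ of variables are
\emph{jointly typical} if they have positive probability and
\[
\Bigl|-\tfrac1n\log p(\mathbf c|\mathbf d,\qbf)-\Ent(C|DQ)\Bigr|
\le\epsilon
\]
for all disjoint $C,D\subseteq F$. Subtuples of typical tuples are
typical. For fixed $(\mathbf d,\qbf)$, at most
$2^{n(\Ent(C|DQ)+\epsilon)}$ tuples $\mathbf c$ are jointly typical
with $\mathbf d$, since their conditional probabilities sum to at most
one. By the law of large numbers, an i.i.d.\ sample of $Z_1$ is typical
with probability tending to one.

\subsection{Existing Results}
\emph{1) The printed region.} In \cite{CC},
\begin{equation}\label{eq:split}
R_1=R_{11}+R_{12}+R_{13},\quad R_2=R_{22}+R_{21}+R_{23},
\end{equation}
and the rate variables, all nonnegative, obey 24 inequalities. Put
$D_1=\{M,N,H,U\}$ and $D_2=\{V,U,S,N\}$. Eight of the inequalities are
\begin{align}
R_{11}&\le L_{11}-I(M;S|NHQ),\label{eq:bM}\\
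R_{12}&\le L_{12}-I(N;S|Q),\\
R_{10}&\le L_{10}-I(H;S|Q),\label{eq:bH}\\
R_{13}&\le L_{13}-I(G;S|Q),\label{eq:bG}\\
L_{13}&\le R_{10}+I(Y_1D_1;G|Q),\label{eq:dG}\\
R_{23}&\le R_{20}+I(Y_2D_2;W|Q),\label{eq:dW}\\
L_{13}&\le I(\tilde Y_1HS;G|Q),\label{eq:cG}\\
R_{23}&\le I(\tilde Y_2HS;W|Q).\label{eq:cW}
\end{align}
To list the rest, let
\begin{align*}
(\ell_M,\ell_N,\ell_H)&=(L_{11},L_{12},L_{10}),\\
(\ell_V,\ell_U,\ell_S)&=(R_{22},R_{21},R_{20}).
\end{align*}
A \emph{pattern} at receiver $t$ is a set $T\subseteq D_t$ that
contains $M$ if $t=1$, and $V$ if $t=2$. Write $T^c=D_t\setminus T$.
Each receiver has eight patterns, and the other sixteen inequalities of
\cite{CC} are
\begin{equation}\label{eq:printed}
\begin{split}
\ell(T)&\le I(Y_tT^c;T|Q)\\
&=\Ent(T|Q)-\Ent(T|Y_tT^cQ).
\end{split}
\end{equation}

\emph{2) Sampling with exponential variables.} We use the following
elementary properties of the sampling rule of \cite{LEG,LA}.

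\emph{Proposition 1}: Let $P$ be a distribution on a finite set, let
$(E_x)$ be independent exponential variables of mean one indexed by
this set, and let $\theta>0$. Let $X^*$ minimize $E_x/P(x)$ over the
support of $P$. If $P(a)>0$ and $x\ne a$, then
\begin{align}
\Pr\{X^*=a\}&=P(a),\label{eq:p1}\\
\Pr\{E_a>\theta\mid X^*=a\}&=e^{-\theta/P(a)},\label{eq:p2}\\
\Pr\{E_x\le\theta\mid X^*=a\}&\le\theta.\label{eq:p3}
\end{align}

\emph{Proof}: On the support of $P$, the ratio $E_x/P(x)$ is
exponential with rate $P(x)$. Hence, for $s\ge0$, the event
$\{X^*=a,\ E_a>sP(a)\}$ has probability
\[
\int_s^\infty P(a)e^{-uP(a)}e^{-u(1-P(a))}\,du=P(a)e^{-s}.
\]
Taking $s=0$ and $s=\theta/P(a)$ gives (\ref{eq:p1}) and
(\ref{eq:p2}). Now fix all variables except $E_x$. Up to ties, the
event $X^*=a$ is either impossible or of the form $E_x>c$ with
$c\ge0$. By memorylessness,
$\Pr\{E_x\le\theta\mid E_x>c\}\le1-e^{-\theta}\le\theta$.
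\hfill Q.E.D.

\section{Main Results}
We begin with the correction. In \cite{CC} the codewords for $M$ are
drawn conditionally on those for $(N,H)$, and the codewords for $V$
conditionally on those for $(U,S)$. All others are drawn conditionally
on $Q$ alone. The entropies of these generating laws are
\[
c_M=\Ent(M|NHQ),\qquad c_V=\Ent(V|USQ),
\]
and $c_A=\Ent(A|Q)$ for every other $A$. Fresh codewords for a pattern
$T$ thus have entropy $c(T)$ per letter, and $c(T)$ must take the place
of $\Ent(T|Q)$ in (\ref{eq:printed}). The resulting exponents have the
usual form for superposed codebooks; compare \cite[Theorem 1]{LC}.

Our code treats all eight auxiliaries alike. Each message label has a
random bin of sequences, and the encoder uses Proposition 1 to select a
sequence with exactly the required law given its parents. This one rule
performs both superposition and dirty paper coding. The relay forwards
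a fixed part of the cooperative message, and each receiver makes one
test per block.

\emph{Theorem 1}: For $Z_1\in\mathcal P_1^*$, let $\mathcal S(Z_1)$ be
the set of pairs (\ref{eq:split}) whose nonnegative rate variables
satisfy (\ref{eq:bM})--(\ref{eq:cW}) and
\begin{equation}\label{eq:correct}
\ell(T)\le c(T)-\Ent(T|Y_tT^cQ)
\end{equation}
for $t=1,2$ and every pattern $T$ at receiver $t$. Let
$\mathcal R_1^*=\bigcup_{Z_1}\mathcal S(Z_1)$, and define
$\mathcal R_2^*$ by exchanging the users.

(a) The convex hull $\mathcal R^*$ of
$\mathcal R_1^*\cup\mathcal R_2^*$ is achievable. It is unchanged if
$Q$ is restricted to at most 25 values.

(b) The right side of (\ref{eq:printed}) exceeds that of
(\ref{eq:correct}) by at most $I(M;NH|Q)$ for $t=1$, and by at most
$I(V;US|Q)$ for $t=2$. If both quantities vanish, the printed region of
$Z_1$ is therefore achievable.

\emph{Proof}: For $t=1$ we have
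\[
\Ent(T|Q)\le\sum_{A\in T}\Ent(A|Q)=c(T)+I(M;NH|Q),
\]
and likewise for $t=2$. So (b) follows once (a) is proved. By symmetry
and time sharing, it suffices to achieve a given point of
$\mathcal S(Z_1)$.

\emph{Rate Splitting}: Give each auxiliary a message rate:
\begin{align*}
r_M&=R_{11}, & r_V&=R_{22},\\
r_N&=R_{12}, & r_U&=R_{21},\\
r_H&=\min\{R_{10},R_{13}\}, & r_S&=\min\{R_{20},R_{23}\},\\
r_G&=R_{13}-r_H, & r_W&=R_{23}-r_S.
\end{align*}
The two columns sum to $R_1$ and $R_2$. Define
\[
h_A=\Ent(A|\pi(A)Q),\quad \Delta(T|F)=h(T)-\Ent(T|FQ).
\]
For $A=M,N,H$, the difference $c_A-h_A$ is the mutual information in
(\ref{eq:bM})--(\ref{eq:bH}). For $A=V,U,S$ it is zero. In all six
cases $r_A-h_A\le\ell_A-c_A$, so (\ref{eq:correct}) gives
\begin{equation}\label{eq:A}
r(T)\le\Delta(T|Y_tT^c)
\end{equation}
for every pattern. Next, $\Delta(G|F)=I(G;F|Q)-I(G;S|Q)$, and
$r_G=R_{13}-R_{10}$ whenever $r_G>0$. Thus (\ref{eq:bG}),
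(\ref{eq:dG}) and (\ref{eq:cG}) give
\begin{align}
r_G&\le\Delta(G|Y_1D_1)\quad\text{if }r_G>0,\label{eq:B}\\
r_G+r_H&\le\Delta(G|\tilde Y_1HS).\label{eq:C}
\end{align}
Since $\Delta(W|F)=I(W;F|Q)$, bounds (\ref{eq:dW}) and (\ref{eq:cW})
give the same two statements under the exchange
\begin{equation}\label{eq:sym}
(M,N,H,G,1)\longleftrightarrow(V,U,S,W,2).
\end{equation}

\emph{Codebook Generation}: Fix $\epsilon>0$ and a number $B$ of blocks
of length $n$. In block $b$, auxiliary $A$ has a message $w_{A,b}$ with
\[
K_A=\bigl\lfloor2^{n\max\{r_A-12\epsilon,\,0\}}\bigr\rfloor
\]
possible values. The boundary values $w_{H,1}$, $w_{S,1}$, $w_{H,B+1}$
and $w_{S,B+1}$ are fixed at 1. Since $K_A\ge2$ forces
$r_A>12\epsilon$, every set $J$ of auxiliaries satisfies
\begin{equation}\label{eq:count}
\prod_{A\in J}K_A=1\quad\text{or}\quad
\prod_{A\in J}K_A\le2^{n(r(J)-12\epsilon)}.
\end{equation}
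Within block $b$, write $w_A=w_{A,b}$ and $w_A^+=w_{A,b+1}$. The
\emph{labels} of the block are $k_A=w_A$ for $A=N,H,U,S$, and
\begin{align*}
k_G&=(w_G,w_H^+), & k_M&=(w_M,w_N,w_H,w_G),\\
k_W&=(w_W,w_S^+), & k_V&=(w_V,w_U,w_S,w_W).
\end{align*}

Draw $\qbf$ i.i.d.\ from $p(q)$. For each auxiliary $A$, each possible
label $k$ and each sequence $\abf$ over the alphabet of $A$, draw an
independent exponential variable $E_A(k,\abf)$ of mean one. We call
$E_A$ the \emph{table} of $A$. Its bins are
\[
\Bin_A(k)=\{\abf:E_A(k,\abf)\le\theta_A\},\quad
\theta_A=2^{-n(h_A-2\epsilon)}.
\]
All terminals know $\qbf$ and the tables, which serve for every block.

\emph{Encoding}: Codewords are computed parents first. The codeword of
$A$ is
\[
\arg\min_{\abf}\ \frac{E_A(k_A,\abf)}
{p(\abf\,|\,\text{codewords of }\pi(A),\,\qbf)},
\]
where sequences of probability zero are excluded. Each transmitter
knows one of $w_H,w_S$, and for $b>1$ it has decoded the other in the
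preceding block. So both compute $\mathbf s$ and then $\mathbf h$.
Transmitter 1 goes on to compute $\mathbf n,\mathbf g,\mathbf m$, and
transmitter 2 computes $\mathbf u,\mathbf w,\mathbf v$. They draw their
inputs letter by letter from the two input kernels in (\ref{eq:law}).

\emph{Decoding}: After each block, transmitter 2 accepts a label $k_G'$
if some sequence in $\Bin_G(k_G')$ is jointly typical with
$(\tilde{\mathbf y}_1,\mathbf h,\mathbf s)$. This label contains
$w_H^+$.

Receiver 1 treats the blocks in the order $B,\dots,1$, so it already
has $w_H^+$. Any candidate $(w_M',w_N',w_H',w_G',w_U')$ then determines
labels $k_A'$ for $A\in D_1\cup\{G\}$. The receiver accepts
$(w_M',w_N',w_H',w_G')$ if, for some $w_U'$, one can choose a sequence
from each of the five bins $\Bin_A(k_A')$ so that these sequences and
$\mathbf y_1$ are jointly typical.

The tests of transmitter 1 and receiver 2 are obtained by
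(\ref{eq:sym}). Each decoder outputs the accepted value if it is
unique, and a fixed value otherwise.

\emph{Analysis of error probability}: Suppose a genie tells the
transmitters $(w_H,w_S)$ and the receivers $(w_H^+,w_S^+)$ in every
block. Run this system and the actual one with the same randomness. If
every genie-aided test accepts the true value and no other, the two
systems coincide. This follows by forward induction on $b$ for the
transmitters and backward induction for the receivers. As $B$ is fixed,
it suffices to study one genie-aided block with fixed messages.

Let $\Omega$ consist of $\qbf$ and the codewords, inputs and outputs of
this block. By (\ref{eq:p1}), applied parents first, $\Omega$ is
\emph{exactly} an i.i.d.\ sample from (\ref{eq:law}). Given $\qbf$, the
event that the eight codewords take prescribed values is an
intersection of eight events, one for each table. The inputs and
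outputs depend on the tables only through the codewords. Hence, given
$\Omega$, the tables remain independent, and $E_A$ is conditioned only
on the minimizer at label $k_A$, as in Proposition 1.

With probability tending to one, $\Omega$ is typical. The codeword of
$A$ then has probability at most $2^{-n(h_A-\epsilon)}$ given its
parents and $\qbf$. By (\ref{eq:p2}), it lies outside $\Bin_A(k_A)$
with conditional probability at most $\exp(-2^{n\epsilon})$. So all
four tests accept the true values with probability tending to one.

Call a pair $(k_A',\abf')$ \emph{false} if it differs from the true
label and codeword of $A$ in at least one component. Given $\Omega$, a
false pair satisfies $\abf'\in\Bin_A(k_A')$ with probability at most
$\theta_A$. This is (\ref{eq:p3}) if $k_A'=k_A$, and otherwise the
table entry is an unconditioned exponential variable.

Now fix a set $J$ of at most five auxiliaries, labels
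$(k_A')_{A\in J}$, and a set $F$ of variables disjoint from $J$.
Consider the event that there are sequences $\abf'\in\Bin_A(k_A')$,
$A\in J$, which all form false pairs and are jointly typical with the
true sequences of $F$. Condition on $\Omega$, sum over the typical
tuples, and use the independence of the tables. The event has
probability at most
\begin{equation}\label{eq:union}
2^{n(\Ent(J|FQ)+\epsilon)}\prod_{A\in J}\theta_A
\le2^{-n(\Delta(J|F)-11\epsilon)}.
\end{equation}
This bound covers every wrong acceptance, as follows.

At transmitter 2, take $J=\{G\}$ and $F=\{\tilde Y_1,H,S\}$. By
(\ref{eq:count}) there are at most $2^{n(r_G+r_H-12\epsilon)}$ wrong
labels. By (\ref{eq:C}) and (\ref{eq:union}), the probability that one
of them is accepted is at most $2^{-n\epsilon}$.

At receiver 1, suppose a wrong value is accepted, and consider five
pairs that pass the test. Let $T$ be the set of $A\in D_1$ whose pair
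is false. The wrong value is itself the label $k_M'$, so $M\in T$ and
$T$ is a pattern. There are two cases.
\begin{itemize}
\item If $w_G'=w_G$, put $J=T$ and discard the sequence for $G$.
\item If $w_G'\ne w_G$, put $J=T\cup\{G\}$. The pair for $G$ is then
false, $r_G>0$, and the chain rule gives
\[
\Delta(J|Y_1T^c)=\Delta(T|Y_1T^c)+\Delta(G|Y_1D_1).
\]
\end{itemize}
In both cases $r(J)\le\Delta(J|Y_1T^c)$, by (\ref{eq:A}) and
(\ref{eq:B}), and the event bounded in (\ref{eq:union}) occurs with
$F=\{Y_1\}\cup T^c$. The candidate messages are correct outside $J$,
and at least one in $J$ is wrong. By (\ref{eq:count}) there are at most
$2^{n(r(J)-12\epsilon)}$ such candidates. Each of the 16 possible sets
$J$ therefore contributes at most $2^{-n\epsilon}$.

The exchange (\ref{eq:sym}) gives the same bounds for the other two
decoders. Thus a wrong value is accepted in the block with probability
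at most $34\cdot2^{-n\epsilon}$, and the overall error probability
tends to zero. Fix $\qbf$, the tables and the randomness used to draw
the inputs so that the average error probability is no larger than its
mean. The resulting deterministic codes have limiting rates at least
$(1-1/B)(R_t-48\epsilon)$. Letting $\epsilon\to0$ and $B\to\infty$
proves achievability.

Finally, $\mathcal S(Z_1)$ depends on $Z_1$ only through 24 numbers,
one for each inequality. Their vector is an average under $p(q)$ of
vectors determined by the conditional laws given $Q=q$. By
Carath\'eodory's theorem, a convex combination of points of
$\mathbb R^{24}$ is a convex combination of at most 25 of them. Keeping
these values of $q$, with the new weights, preserves both
(\ref{eq:law}) and $\mathcal S(Z_1)$. \hfill Q.E.D.

\medskip
\emph{Remarks}: The correction retains the three specializations
discussed in \cite{CC}, as items 2)--4) show.

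1) Expanding $\Ent(T|T^cQ)$ by (\ref{eq:law}) turns
(\ref{eq:correct}) into
\[
\ell(T)\le I(T;Y_t|T^cQ)+\beta_t(T).
\]
Here $\beta_1(T)=I(N;H|Q)$ if $T$ contains $N$ or $H$, and
$\beta_2(T)=I(N;S|Q)$ if $T$ contains $N$ or $S$. Otherwise
$\beta_t(T)=0$. So Theorem 1 also proves the version of \cite{CC} in
which $T^c$ is simply moved behind the conditioning bar.

2) Let $G,H,W,S$ be constant, $M=X_1$ and $V=X_2$. Then
(\ref{eq:correct}) reduces to the eight split-rate inequalities of
\cite{CMG}, which yield the HK region.

3) Given $p(x_1,x_2)$, let $M=H=X_2$. Let $G$ be an independent random
map with $G(x_2)\sim p(\cdot|x_2)$, put $X_1=G(M)$, and let $Q$ and the
other auxiliaries be constant. With $R_{10}=L_{10}=I(X_2;Y_1)$ we
obtain
\[
R_1=\min\{I(X_1X_2;Y_1),\,I(X_1;\tilde Y_1|X_2)\}.
\]
Its maximum is the capacity of the degraded relay channel \cite{CEG}.
The independence of $G$ and $H$, which led \cite{WV} to dispute this
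specialization, is thus no obstacle on finite alphabets.

4) Ideal conferencing is modeled in \cite{CC} by deleting
(\ref{eq:cG}) and (\ref{eq:cW}). Take $M=H$, $V=S$ and $N,U,G,W$
constant. The remaining inequalities give
$R_1\le I(H;Y_1|Q)-I(H;S|Q)$ and $R_2\le I(S;Y_2|Q)$. These are the
dirty paper bounds used there for the vector broadcast channel.

\section{Numerical Examples}
\emph{Example 1 (the printed region is not achievable)}: Let the inputs
be bits, let $\tilde Y_1,\tilde Y_2$ be constant, and let
\[
Y_1=Y_2=X_1\oplus X_2 .
\]
Both messages must be recovered from the same $n$ bits, so Fano's
inequality gives $R_1+R_2\le1$.

Take $M=N=X_1$ and $V=U=X_2$, with $X_1,X_2$ independent and uniform,
and let $Q,G,H,W,S$ be constant. This law has the form (\ref{eq:law}).
Set $R_{11}=L_{11}=R_{22}=1$ and all other rate variables to zero. Then
(\ref{eq:bM})--(\ref{eq:cW}) hold with equality, and $\ell(T)=1$ for
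every pattern.

Consider a pattern at receiver 1. If $U\in T$, then $T$ determines the
uniform bit $Y_1$. If $U\notin T$, then $(Y_1,T^c)$ determines the
uniform bit $M\in T$. Either way $I(Y_1T^c;T)\ge1$. The same holds at
receiver 2, with $N,V$ in place of $U,M$. All 24 printed inequalities
are satisfied, so the region of \cite{CC} contains $(1,1)$, which is not
achievable.

For the same law, (\ref{eq:correct}) reduces to $L_{11}=R_{22}=0$,
$L_{10}=R_{20}=0$ and $L_{12}+R_{21}\le1$. Thus $\mathcal S(Z_1)$ is
exactly the capacity region $R_1+R_2\le1$.

\medskip
\emph{Example 2 (why $k_M$ contains $w_G$)}: The second decoding stage
in \cite{CC} uses the true codeword of $U$. Neither (\ref{eq:printed})
nor (\ref{eq:correct}) ensures that receiver 1 can find it. Let
$X_1=(X',X'')$ be a pair of bits, let $X_2$ be a bit, and put
\[
Y_1=(X',\,X''\oplus X_2),\quad Y_2=X_2,\quad \tilde Y_1=X_1,
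\]
with $\tilde Y_2$ constant. Take $M=X'$, $G=X''$ and $U=V=X_2$, where
the three input bits are independent and uniform. Let $Q$ and the other
auxiliaries be constant. The choice $R_{13}=L_{13}=R_{21}=1$, with all
other rate variables zero, satisfies (\ref{eq:bM})--(\ref{eq:cW}),
(\ref{eq:printed}) and (\ref{eq:correct}).

With these rates the code of \cite{CC} has a single word $\mathbf m$,
so receiver 1 learns only $\mathbf g\oplus\mathbf u$. If it could decode
its message, it could compute $\mathbf u$ and decode the other message
too, obtaining $2n$ bits from $n$. That code therefore fails for this
rate split. In the code of Section III the word $\mathbf m$ changes with
$w_G$, and the same split is achieved without requiring $w_U$ to be
decoded uniquely at receiver 1.

\end{document}
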